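# Learning Horn Expressions without Range Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon proved that range restricted first order Horn expressions can be learned with equivalence and membership queries, whether the examples are finite interpretations or entailed clauses. We ask for which signatures the restriction can be dropped when the examples are interpretations, and we determine them all.

Suppose that, apart from constants, there is at most one function symbol, and it is unary. Then all definite Horn expressions with bounded arity and a bounded number of variables per clause are properly learnable in polynomial time, although implication between them is undecidable. For every other set of function symbols, adding one fixed unit clause to range restricted expressions forces queries of total size $2^{\Omega(\sqrt p)}$, where $p$ is the number of predicates. This bound needs no complexity assumption, and holds with four terms per clause.

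The hard expressions are closed in the sense of Arias and Khardon, and are therefore learnable from entailment. Together with a separation in the other direction, this shows that the two models of learning are incomparable.

## 1 Introduction

This paper concerns exact learning [Ang88] of Horn expressions with function symbols. Two kinds of examples are in common use [DR97]. In *learning from interpretations* an example is a finite structure, labelled by whether it satisfies the target. In *learning from entailment* it is a clause, labelled by whether the target implies it. Propositional Horn expressions are learnable in both models [AFP92, FP93], and so are function free expressions of bounded arity with a bounded number of variables per clause [Kha99].

Khardon [Kha98] extended both results to *range restricted* expressions, whose consequents use only terms from their antecedents. A membership query has to interpret each function symbol by a total function. His learner achieves this by sending all missing values to an extra object $*$ of which nothing is true, and range restriction makes that object harmless. The result for entailment is obtained by a reduction to the result for interpretations.

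Arias and Khardon [AK02] later learned the larger class of *closed* expressions, in which a derivation of a clause never leaves the terms of that clause. Their result, like those for acyclic programs [Ari97, RT98], concerns entailment only. All these results limit the way in which a rule can introduce terms.

We ask whether learning from interpretations needs such a limit. The answer depends on the function symbols. Call a set of function symbols *thin* if it consists of constants and at most one unary symbol, and *branching* otherwise.

For thin sets no limit is needed (Theorem 3.3). As in [AK02], our algorithm is polynomial in the numbers of clauses, terms and predicates and in the size of counterexamples, with exponent depending on the arity and the number of variables per clause (and here also on the number of constants). It never completes a partial structure. Instead it keeps the function tables of the counterexamples and changes only their predicates. The class learned can simulate counter machines.

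For branching sets learning fails almost as soon as the restriction is relaxed (Theorem 4.6). The hard expressions consist of range restricted clauses and one fixed unit clause. That clause has little effect on derivations, and the expressions remain closed. In finite models, however, it allows them to simulate arbitrary propositional CNF formulas. Hence the theorem of [AK02] has no counterpart for interpretations, and the reduction in [Kha98] has no converse for closed expressions.

Section 5 adds a separation in the opposite direction, and Section 6 relates the results to the decidability of implication. Earlier negative results in this area concern prediction of logic programs without queries [Coh95], or languages with existential quantifiers [KLOW18]. We know of no earlier separation of the two query models for first order Horn expressions.

## 2 Preliminaries

### 2.1 Horn Expressions

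A signature consists of a finite set $P$ of predicates and a finite set $F$ of function symbols. Constants are function symbols of arity 0. A *definite clause* is a universally quantified implication $A\to\beta$, where the antecedent $A$ is a finite, possibly empty, set of atoms and the consequent $\beta$ is an atom. A *Horn expression* is a finite conjunction of definite clauses. Equality is not used unless we say so.

We write $\mathrm{terms}(C)$ for the set of terms in a clause $C$, including subterms. For a set $\Theta$ of terms, $\mathrm{At}(\Theta)$ is the set of atoms with arguments in $\Theta$. The size $|C|$ is the number of literals of $C$ plus $|\mathrm{terms}(C)|$. The size of an expression is the sum of the sizes of its clauses.

**Definition 2.1** *$\mathcal H_{v,r}(F)$ is the class of all Horn expressions over $F$ with at most $v$ variables per clause and predicates of arity at most $r$.*

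**Definition 2.2 (range restricted clauses)** *A definite clause is range restricted if all terms of its consequent occur, possibly as subterms, in its antecedent.*

A *derivation* of $A\to\beta$ from $T$ is a finite tree of atoms with root $\beta$. Each node is either a leaf belonging to $A$, or the consequent of an instance of a clause of $T$ whose antecedent atoms are the children of the node. It is standard that $T\models A\to\beta$ if and only if a derivation exists.

**Definition 2.3 (closed expressions)** *$T$ is closed if, for every definite clause $C$, every derivation of $C$ from $T$ lies in $\mathrm{At}(\mathrm{terms}(C))$.*

This notion comes from [AK02] and is related to the local rule sets of [McA93]. We impose it on all derivations, which can only strengthen our lower bound. Range restricted expressions are closed.

### 2.2 Examples

An *algebra* is a nonempty set of objects with a total function for each symbol of $F$. An *interpretation* is an algebra together with a set of true atoms $p(o_1,\dots,o_l)$ over its objects. When the algebra is understood, we identify the interpretation with this set. As in [Kha98], interpretations used as examples are finite.

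The *sub-interpretation generated* by a tuple of objects is the restriction to the least set that contains the tuple and is closed under $F$. A clause true in an interpretation is true in all its sub-interpretations.

### 2.3 The Learning Models

Let $T$ be the target. In learning from interpretations, a membership query asks whether a finite interpretation satisfies $T$. An equivalence query presents a hypothesis $H$. It is accepted if $H$ and $T$ have the same finite models, and otherwise a finite interpretation on which they differ is returned.

In learning from entailment, a membership query asks whether $T\models C$ for a definite clause $C$, where $\models$ is ordinary logical implication. A counterexample is a definite clause implied by exactly one of $H$ and $T$. In both models a counterexample is *positive* or *negative* according to its label under $T$.

Learners are deterministic and must end with an accepted equivalence query. A learner is *proper* if its hypotheses belong to the target class. We regard $F$, $v\ge1$ and $r$ as fixed. *Polynomial time* means that at each moment the time used is polynomial in $|P|$, $|T|$ and the size of the largest counterexample so far.

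Our lower bounds ignore computation and count only the *query cost*. This is the sum of the sizes of the queries, where an interpretation has size equal to its number of objects and every query costs at least 1.

### 2.4 A Propositional Procedure

We use the list refinement procedure of Angluin, Frazier and Pitt [AFP92]. Lemma 2.4 below is their argument, stated without reference to a hypothesis.

Let $G$ be a set of definite propositional clauses over a finite set $V$. A set $X\subseteq V$ *covers* a clause if it contains the antecedent, and *violates* it if in addition it omits the consequent. It is *negative* if it violates some clause of $G$.

To *update* a list $Y_1,\dots,Y_q$ of negative sets with a negative set $X$, find the first $i$ such that $Y_i\cap X$ is negative and different from $Y_i$, and replace $Y_i$ by $Y_i\cap X$. If there is no such $i$, append $X$. The update is *admissible* if there is no entry $Y_i\subseteq X$ such that $Y_i$ and $X$ violate a common clause of $G$.

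**Lemma 2.4** *A sequence of admissible updates starting from the empty list has length at most $|G|(|V|+1)$.*

**Proof:** Suppose $X$ violates $\gamma\in G$ and $Y_i$ covers $\gamma$. Then $Y_i\cap X$ violates $\gamma$, and by admissibility it differs from $Y_i$. So the update replaces an entry of index at most $i$.

We show that for $i<j$ the entry $Y_i$ never covers a clause violated by $Y_j$. Shrinking $Y_i$ preserves this property, and by the first paragraph so does appending $X$. Suppose $Y_j$ is replaced by $Y_j\cap X$, and this set violates $\gamma$. Then $Y_j$ or $X$ violates $\gamma$. No earlier entry covers $\gamma$, by induction in the first case and by the first paragraph in the second.

Distinct entries therefore violate distinct clauses, and $q\le|G|$. Each entry is appended once and shrinks at most $|V|$ times. ■

## 3 Learning from Interpretations over Thin Signatures

Let $F$ consist of $c$ constants and at most one unary symbol $f$, and let $T\in\mathcal H_{v,r}(F)$ use the variables $x_1,\dots,x_v$.

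Over a fixed algebra $\mathbf A$, the target is a propositional Horn expression $G_{\mathbf A}$. It has one clause $R\theta$ for each clause $R$ of $T$ and each map $\theta$ from the variables to objects, obtained by evaluating the terms of $R$. The learner keeps one list for each algebra it meets, and turns the entries of all the lists into first order clauses.

**Lemma 3.1** *An algebra with at most $n$ objects, given with a generating $v$-tuple, can be renamed in polynomial time so that the result belongs to a fixed set of at most $(n+1)^{2(v+c)}$ algebras.*

**Proof:** Take as seeds the values of the constants and then the members of the tuple. From each seed in turn follow $f$, numbering new objects consecutively, until an object that already has a number is reached. The renamed algebra is determined by two numbers per seed: how many new objects were met, and where the walk stopped. If $f$ is absent, just number the seeds. ■

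**Candidate Clauses:** Let $d\ge1$ be a guessed bound on the number of clauses of $T$ and on the depth of its terms. Let $\Theta$ be the set of terms of depth at most $d$ over $x_1,\dots,x_v$, so that $|\Theta|\le(v+c)(d+1)$. For an interpretation $X$ over $\mathbf A$ put

$$\mathrm{view}(X,\theta)=\{\beta\in\mathrm{At}(\Theta):\beta\theta\in X\}.$$

Let $\mathrm{cands}(X)$ consist of the clauses $\mathrm{view}(X,\theta)\to\beta$, for all maps $\theta$ and all $\beta\in\mathrm{At}(\Theta)\setminus\mathrm{view}(X,\theta)$. These play the role of the candidate clauses of [Kha98, Kha99], but they record nothing about the algebra.

**The Algorithm $L(d)$:** Start with $H$ empty and all lists empty. Repeat the following steps.

1. Present $H$ as an equivalence query, and stop if it is accepted.
2. On a positive counterexample, delete from $H$ all clauses false in it.
3. On a negative counterexample $I$:
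   - Use membership queries to find a $v$-tuple of objects that generates a sub-interpretation falsifying $T$. Rename it by Lemma 3.1, obtaining an interpretation $X$ over an algebra $\mathbf A$.
   - Update the list of $\mathbf A$ with $X$, using membership queries over $\mathbf A$. Let $Y$ be the new or changed entry.
   - Add to $H$ those clauses of $\mathrm{cands}(X)\cup\mathrm{cands}(Y)$ that have never been in $H$.

The tuple in Step 3 exists, since one may take the values of the variables in a falsified instance of a clause of $T$.

**Lemma 3.2** *If the guess $d$ is correct, then each update in Step 3 is admissible for $G_{\mathbf A}$, and each execution of Step 3 adds a clause to $H$.*

**Proof:** Suppose an interpretation $Z$ violates $R\theta$, where $R=(A\to\beta)$ is a clause of $T$. Then $A\subseteq\mathrm{view}(Z,\theta)$ and $\beta\notin\mathrm{view}(Z,\theta)$. So the clause

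$$C(Z,R,\theta)=\big(\mathrm{view}(Z,\theta)\to\beta\big)$$

belongs to $\mathrm{cands}(Z)$ and is implied by $R$. Once it enters $H$, it is never deleted.

Consider $X$ in Step 3. Since $I\models H$, we have $X\models H$. Suppose an entry $Y_i\subseteq X$ violates $R\theta$. Then $C(Y_i,R,\theta)$ is in $H$, and its antecedent holds in $X$ under $\theta$. Hence $\beta\theta\in X$, and $X$ does not violate $R\theta$. This proves admissibility.

Finally, $X$ violates some instance $R\theta$. The clause $C(X,R,\theta)$ is false in $X$, so it is not in $H$. As it cannot have been deleted, it has never been in $H$, and it is now added. ■

**Theorem 3.3** *If $F$ is thin, then for all $v$ and $r$ the class $\mathcal H_{v,r}(F)$ is properly learnable from interpretations in polynomial time.*

**Proof:** Run $L(d)$ for $d=1,2,4,\dots$. Abandon a run if Step 3 adds no clause, or if the list of an algebra with $n'$ objects is updated more than $d(n')^v(|P|(n')^r+1)$ times.

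When the guess is correct, $G_{\mathbf A}$ has at most $d(n')^v$ clauses over at most $|P|(n')^r$ atoms. By Lemmas 2.4 and 3.2 such a run is not abandoned. So all guesses used are $O(|T|+1)$.

Every run is finite. There are finitely many clauses over $\mathrm{At}(\Theta)$, each enters and leaves $H$ at most once, and each round before the last adds or deletes a clause. The learner therefore ends with an accepted hypothesis.

Let $n$ bound the number of objects in the counterexamples seen so far. By Lemma 3.1, the current run has received at most

$$1+(n+1)^{2(v+c)}\,d\,n^v(|P|n^r+1)$$

negative counterexamples. Each adds at most $2n^v|P||\Theta|^r$ clauses, and each positive counterexample deletes at least one. The number of rounds, the lengths of the lists and the size of $H$ are thus polynomial, and so is the work in each round. ■

## 4 A Lower Bound for Branching Signatures

Let $F$ be branching. We choose two terms $\tau_0(x)$ and $\tau_1(x)$.

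- In the *unary case*, $F$ contains two unary symbols $f_0,f_1$, and $\tau_c(x)=f_c(x)$.
- Otherwise $F$ contains a symbol $h$ of arity at least two. With $\bar x=h(x,\dots,x)$, put $\tau_0(x)=h(x,\bar x,\dots,\bar x)$ and $\tau_1(x)=h(\bar x,x,\dots,x)$.

We reduce the learning of CNF formulas on $N$ variables, indexed by $\mathbb Z_N$, to the learning of closed expressions. As in [AK95, Kha98], we transform representations, examples and membership queries. To obtain an unconditional bound we also transform hypotheses.

**The Representation Transformation:** The predicates are a binary $\prec$ and unary $D$, $Z$, $L_i$, $B_{i,c}$, for $i\in\mathbb Z_N$ and $c\in\{0,1\}$. Read $B_{i,c}$ as "bit $i$ is $c$", $L_i$ as "bit $i$ is chosen next", and $Z$ as "refuted". Let $T_0$ consist of the following clauses, for all $i,c,c'$:

$$
\begin{aligned}
&(1)&&\to x\prec\tau_0(x)\\
&(2)&x\prec y\wedge y\prec z&\to x\prec z\\
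&(3)&x\prec x&\to D(x)\\
&(4)&D(\tau_0(x))&\to D(x)\\
&(5)&L_i(x)\wedge D(\tau_c(x))&\to L_{i+1}(\tau_c(x))\\
&(6)&L_i(x)\wedge D(\tau_c(x))&\to B_{i,c}(\tau_c(x))\\
&(7)&B_{i,c'}(x)\wedge D(\tau_c(x))&\to B_{i,c'}(\tau_c(x))\\
&(8)&Z(\tau_0(x))\wedge Z(\tau_1(x))&\to Z(x)\\
&(9)&B_{i,0}(x)\wedge B_{i,1}(x)&\to Z(x).
\end{aligned}
$$

For a propositional clause $\gamma$, let $C_\gamma$ have consequent $Z(x)$. Its antecedent contains $L_0(x)$, the atom $B_{i,0}(x)$ for each variable $i$ occurring positively in $\gamma$, and the atom $B_{i,1}(x)$ for each variable $i$ occurring negatively. For a CNF formula $\varphi$, let

$$T_\varphi=T_0\wedge\bigwedge_{\gamma\in\varphi}C_\gamma .$$

Each clause has at most three variables and four terms. All clauses except (1) are range restricted.

**Lemma 4.1** *$T_\varphi$ is closed.*

**Proof:** Consider derivations from an antecedent $A$, and let $U$ be the set of terms and subterms of $A$.

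A derivation of $t\prec t'$ uses only (1), (2) and atoms of $A$. Its leaves form a chain $t=t_0\prec t_1\prec\dots\prec t_l=t'$ with $l\ge1$, and all its atoms have the form $t_i\prec t_j$. For $i<l$, either the link $t_i\prec t_{i+1}$ belongs to $A$, or $t_i$ is a proper subterm of $t_{i+1}$. Working from right to left, each $t_i$ with $i<l$ is therefore in $U$ or is a proper subterm of $t'$. This proves the claim when the consequent is $t\prec t'$.

If $t=t'$, then $t_0$ is not a proper subterm of $t'$. Hence $t'\in U$, and the whole derivation lies in $\mathrm{At}(U)$.

It follows by induction that every derivation of a unary atom lies in $\mathrm{At}(U)$. Indeed, its root belongs to $A$, or is obtained by (3), which was just treated, or is obtained from unary atoms by a range restricted clause. ■

**The Example Transformation:** For $a\in\{0,1\}^N$ we define an interpretation $I_a$. In the unary case its objects are $*$ and $o_j$ for $j\in\mathbb Z_N$, and $f_{a_j}(o_j)=o_{j+1}$. In the other case there are further objects $\bar o_j$, and

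$$
\begin{aligned}
h(o_j,\dots,o_j)&=\bar o_j,\\
h(o_j,\bar o_j,\dots,\bar o_j)&=o_{j+1}\quad\text{if }a_j=0,\\
h(\bar o_j,o_j,\dots,o_j)&=o_{j+1}\quad\text{if }a_j=1.
\end{aligned}
$$

All other function values, including those of constants, are $*$. In both cases $\tau_{a_j}(o_j)=o_{j+1}$, and all remaining values of $\tau_0$ and $\tau_1$ are $*$.

The relation $\prec$ holds of all pairs. All unary predicates hold at $*$ and at each $\bar o_j$. At $o_j$ exactly $D$, $L_j$ and the predicates $B_{i,a_i}$ for $i\in\mathbb Z_N$ hold.

**Lemma 4.2** *$I_a\models T_\varphi$ if and only if $\varphi(a)=1$.*

**Proof:** The consequents of (1)–(4) are always true. In (5)–(7), only $x=o_j$ and $c=a_j$ need checking, and then the clauses hold by definition. The antecedents of (8) and (9) are false at each $o_j$, and $Z$ holds elsewhere. So $I_a\models T_0$. The clause $C_\gamma$ can fail only at $o_0$, and it fails there exactly when $a$ falsifies $\gamma$. ■

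**The Membership Queries Transformation:** Let $I$ be a finite model of $T_0$. An object *displays* $a\in\{0,1\}^N$ if it satisfies $L_0$ and all $B_{i,a_i}$, but not $Z$. By (9), an object displays at most one assignment.

**Lemma 4.3** *A finite model $I$ of $T_0$ satisfies $T_\varphi$ if and only if every assignment displayed in $I$ satisfies $\varphi$.*

**Proof:** An object displaying an assignment that falsifies $\gamma$ falsifies $C_\gamma$. This gives one direction.

For the other, note first that $D$ holds everywhere. Since $I$ is finite, iterating $\tau_0$ from any object leads to a cycle. By (1)–(3), $D$ holds on the cycle, and (4) carries it back to the starting object.

Now suppose $C_\gamma$ fails at an object $q_0$, so that $q_0$ satisfies $L_0$ but not $Z$. By (8) we can choose bits $a_0,\dots,a_{N-1}$ in turn so that $q_{i+1}=\tau_{a_i}(q_i)$ does not satisfy $Z$. By (5), $q_i$ satisfies $L_{i\bmod N}$. By (6) and (7), $q_N$ satisfies every $B_{i,a_i}$, and so displays $a$.

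By (7), $q_N$ also satisfies the predicates $B_{i,c}$ in the antecedent of $C_\gamma$. For each of these, (9) forces $a_i=c$. Thus $a$ falsifies $\gamma$. ■

**The Hypothesis Transformation:** A *subcube* is a subset of $\{0,1\}^N$ obtained by fixing some coordinates. A *$K$-variable hypothesis*, for $K\ge1$, is a conjunction of universally quantified clauses with at most $K$ variables each. Its clauses need not be Horn, and may contain equality and arbitrarily many terms.

**Lemma 4.4** *Let $\mathrm{Rej}(H)=\{a:I_a\not\models H\}$.*

*(1) If $H$ is a $K$-variable hypothesis, then $\mathrm{Rej}(H)$ is a union of at most $((2N+1)|H|)^K$ subcubes.*

*(2) In the unary case, let $H$ be any Horn expression, with equalities allowed in antecedents. Then $\mathrm{Rej}(H)$ is a union of at most $N|H|$ subcubes.*

**Proof:** It suffices to treat a single clause $C$. All the $I_a$ have the same objects. Call a map from $\mathrm{terms}(C)$ to these objects a *valuation*.

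Each function value and each truth value in $I_a$ depends on at most one bit of $a$. So for a given valuation, the set of $a$ for which it respects the functions of $I_a$ and falsifies $C$ is a subcube or is empty. We bound the number of valuations needed to account for all of $\mathrm{Rej}(C)$.

(1) Fix the values of the variables, in one of at most $(2N+1)^K$ ways. Call a term *live* for $a$ if its value in $I_a$ is not $*$, and say that $o_i$ and $\bar o_i$ have *index* $i$. We claim that each term $t$ that is live for some $a$ has the following properties.

- It has the same value, say of index $i$, whenever it is live.
- It is live exactly on a subcube whose fixed coordinates are $j,j+1,\dots,j+l-1$ modulo $N$. Here $l\ge0$, $j+l\equiv i$, and $j$ is the index of the value of some variable.

For a variable take $l=0$. Constants are never live. If a compound term is live, then its arguments are live and have a common index $i'$. Their intervals all end just before $i'$, so the longest contains the others. Their values select one entry of a function table. That entry either gives $\bar o_{i'}$ unconditionally, or gives $o_{i'+1}$ under one condition on $a_{i'}$. This proves the claim.

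Attach each such term to a variable and a length $l$ as in the claim, attaching each variable to itself. Among the terms attached to one variable, suppose we know a live term of greatest length. Longer terms are then not live, and the others depend only on coordinates that this term fixes. So one term per variable determines the whole valuation, which leaves at most $|C|^K$ possibilities.

(2) Let $\sim$ be the least equivalence relation on $\mathrm{terms}(C)$ that contains the antecedent equalities and relates $f_c(t)$ to $f_c(t')$ whenever both occur and $t\sim t'$. For each term $f_c(t)$ of $C$, draw an arc labelled $c$ from the class of $t$ to the class of $f_c(t)$. This graph does not depend on $a$, and each class has at most one outgoing arc with each label.

Let $\mu$ be the valuation of an assignment falsifying $C$ in $I_a$. It is constant on classes. Call a class live if its value is not $*$. A live class has at most one arc to a live class. The consequent, being false, is a unary atom with a live argument. Starting from the class of that argument, follow arcs to live classes until there is none or a class repeats. Let $u$ be the last class reached, and let $U$ be the set of classes with a path to $u$, including $u$ itself.

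If $\mu(u)=o_j$, then a class with a path of length $l$ to $u$ has value $o_{j-l}$. Thus $u$ and $j$ determine $\mu$ on $U$. No arc enters $U$ from outside. Every arc leaving $U$ goes to a class of value $*$: for $u$ this follows from its choice, and every other class of $U$ already has its one arc to a live class inside $U$.

Now change $\mu$ to $*$ outside $U$. By the preceding paragraph the result still respects $f_0$ and $f_1$. It respects the other symbols because their value is always $*$. The equalities and the other antecedent atoms remain true, and the consequent is unchanged. So the new valuation falsifies $C$, and it is determined by the pair $(u,j)$. There are at most $N|C|$ such pairs. ■

**A Hard Boolean Function:** It remains to find a function that needs many clauses, but agrees with a short CNF formula on every small set of points. This is the method of certificates [HPRW96], and our use of biased points follows the approximate fingerprints of [Ang90]. The bounds in [HR05] concern hypotheses only slightly larger than the target, which does not suffice after Lemma 4.4, so we give a full construction.

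We use the existence of good low density parity check codes [Gal63]. There are constants $w$ and $0<\delta<1$ such that, for all large $l$, some linear code in $\mathbb F_2^{\,l}$ has dimension and minimum distance at least $\delta l$, and is defined by at most $l$ parity checks on at most $w$ coordinates each. (Padding with zero coordinates removes divisibility conditions on $l$.)

**Lemma 4.5** *For all large $b$ and $N=2b^2$ there is a function $\chi:\{0,1\}^N\to\{0,1\}$ such that:*

*(1) $\chi^{-1}(0)$ is not a union of fewer than $e^{\delta b}$ subcubes;*

*(2) on every set of at most $e^{\delta b}/8$ points, $\chi$ agrees with a CNF formula with $O(b^3)$ clauses.*

**Proof:** Take a code as above of length $b^2$, and divide its positions into $b$ blocks of size $b$. For each position $i$ use two variables $y_i,y'_i$, and let $z_i$ abbreviate $\neg y_i\wedge\neg y'_i$.

Let $\psi$ say that $z$ is a codeword and that at most one $y'_i$ in each block is true. Each parity check involves at most $2w$ variables, so $\psi$ has a CNF formula with $O(b^3)$ clauses. Define

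$$\chi=\psi\wedge(z\ne0).$$

(1) Mark one position in each block, uniformly and independently. Set $(y_i,y'_i)=(0,1)$ at marked positions and $(1,0)$ elsewhere. The resulting random point has $z=0$, so it lies in $\chi^{-1}(0)$.

Let $Q\subseteq\chi^{-1}(0)$ be a subcube containing a point $a$ of this form. Let $J$ be the set of positions at which $Q$ fixes $y_i$ or $y'_i$. If $|J|<\delta b^2$, some nonzero codeword vanishes on $J$. Setting $y_i=y'_i=0$ on its support turns $a$ into a point of $Q$ at which $\chi=1$. Hence $|J|\ge\delta b^2$.

The random point lies in $Q$ only if its marks within $J$ are those of $a$. In a block with $j$ positions from $J$, this has probability either $1/b$ or $1-j/b$. For $b\ge3$, both are at most $e^{-j/b}$. So $Q$ has probability at most $e^{-|J|/b}\le e^{-\delta b}$, which proves (1).

(2) Let $S$ be the given set. Choose $b$ positions uniformly and independently, and form the clause $\gamma=\neg y_{i_1}\vee\dots\vee\neg y_{i_b}$.

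At a point with $\chi=1$, at least $\delta b^2$ of the $y_i$ are 0, so $\gamma$ is false with probability at most $e^{-\delta b}$. Call $\gamma$ *safe* if it is true at all such points of $S$. It is safe with probability at least $7/8$.

At a point with $\psi=1$ and $\chi=0$ we have $z=0$, so at most $b$ of the $y_i$ are 0. There $\gamma$ is false with probability at least $(1-1/b)^b\ge1/4$, and it is both safe and false with probability at least $1/8$.

By averaging, any set of points of the second kind has at least an eighth of its members excluded by one safe clause. Since $(7/8)^{8b}|S|<1$, at most $8b$ safe clauses exclude all such points of $S$. Their conjunction with $\psi$ is the required formula. ■

**Theorem 4.6** *Let $F$ be branching, let $K\ge1$, and let $b$ be sufficiently large. There is a family of closed expressions in $\mathcal H_{3,2}(F)$, with $6b^2+3$ predicates, $O(b^3)$ clauses and at most four terms per clause, which are range restricted except for one common unit clause, such that:*

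- *Any learner from interpretations that uses $K$-variable hypotheses can be forced to query cost at least $2^{\delta b/K}$.*
- *If $F$ contains two unary symbols, any learner from interpretations that uses Horn hypotheses, with any number of variables and with equalities in antecedents, can be forced to query cost at least $2^{\delta b}$.*

*In both cases, all counterexamples given before this cost is reached have at most $4b^2+1$ objects.*

**Proof:** The family consists of the $T_\varphi$ with $N=2b^2$ and with $\varphi$ of the size given by Lemma 4.5(2). These are closed by Lemma 4.1.

While the cost, including the current query, is below the stated bound, an adversary answers as follows and records a set $S$ of points.

On a membership query $I$, it answers no if $I\not\models T_0$. Otherwise it records the assignments displayed in $I$, and answers yes exactly when $\chi$ is 1 on all of them.

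On an equivalence query $H$, Lemma 4.4 shows that $\mathrm{Rej}(H)$ is a union of at most $(2N+1)^K2^{\delta b}$ subcubes. For large $b$ this is less than $e^{\delta b}$. By Lemma 4.5(1), some point $a$ belongs to exactly one of $\mathrm{Rej}(H)$ and $\chi^{-1}(0)$. The adversary records $a$ and returns $I_a$.

No query records more points than it costs, so $|S|\le2^{\delta b}\le e^{\delta b}/8$. By Lemma 4.5(2), some $\varphi$ of the required size agrees with $\chi$ on $S$. By Lemmas 4.2 and 4.3, all the answers are correct for the target $T_\varphi$, and no hypothesis has been accepted. ■

Theorems 3.3 and 4.6 give the classification.

**Corollary 4.7** *Let $F$ be a finite set of function symbols, $v\ge3$ and $r\ge2$. Then $\mathcal H_{v,r}(F)$ is properly learnable from interpretations in polynomial time if and only if $F$ is thin. The same holds with polynomial query cost in place of polynomial time.*

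Other hypothesis languages are unlikely to help. By Lemmas 4.2 and 4.3, a polynomial time prediction algorithm with membership queries for the expressions $T_\varphi$ gives one for all CNF formulas. If there are one-way functions secure against polynomial size circuits, CNF formulas would then be predictable even without membership queries [AK95].

## 5 Learning from Entailment

The expressions of Theorem 4.6 are easy to learn from entailment. This is a case of the theorem of Arias and Khardon [AK02]. For completeness we derive the case we need from Lemma 2.4.

**Lemma 5.1** *For fixed $F$, $r$ and $k\ge1$, closed expressions with at most $k$ terms per clause are learnable from entailment in polynomial time, using Horn hypotheses with at most $k$ terms per clause.*

**Proof:** Let $T$ have $m$ clauses. A *frame* is a set $\Theta$ of at most $k$ terms over $x_1,\dots,x_k$ that is closed under subterms. The number of frames is constant.

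Let $G_\Theta$ consist of the instances of clauses of $T$ that lie in $\mathrm{At}(\Theta)$. There are at most $mk^k$ of them. As $T$ is closed, a set $Y\subseteq\mathrm{At}(\Theta)$ is negative for $G_\Theta$ exactly when $T\models Y\to\beta$ for some $\beta\in\mathrm{At}(\Theta)\setminus Y$. Membership queries can therefore test negativity.

Keep one list for each frame $\Theta$. Let $H$ contain all clauses $Y\to\beta$ implied by $T$, where $Y$ is an entry of the list of some $\Theta$ and $\beta\in\mathrm{At}(\Theta)$. Then every counterexample $C=(A\to\beta)$ is positive.

Let $X$ be the closure of $A$ under the instances of $H$ that lie in $\mathrm{At}(\mathrm{terms}(C))$. Then $\beta\notin X$. Since $T$ is closed, $X$ violates an instance of a clause of $T$ within $\mathrm{At}(\mathrm{terms}(C))$. So there are a frame $\Theta$ and a substitution $\theta$ mapping $\Theta$ into $\mathrm{terms}(C)$ such that

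$$X'=\{\alpha\in\mathrm{At}(\Theta):\alpha\theta\in X\}$$

is negative for $G_\Theta$. Find such a pair by enumeration, and update the list of $\Theta$ with $X'$.

If an entry $Y\subseteq X'$ violates a clause of $G_\Theta$ with consequent $\alpha$, then $Y\to\alpha$ is in $H$, and hence $\alpha\in X'$. So the update is admissible, and Lemma 2.4 bounds the number of rounds by a polynomial. ■

For the opposite separation we hide one string among exponentially many, as in the lower bounds of [Ang88, KLOW18]. Let $f$ be unary. For $1\le i\le N$ and $c\in\{0,1\}$, use nullary predicates $p_{i,c}$ and $W$, and unary predicates $R_i$ and $B_{i,c}$. Write $R(x)$ for $\bigwedge_iR_i(x)$. A term or object has *key* $\sigma\in\{0,1\}^N$ if it satisfies all $B_{i,\sigma_i}$. Let $U_0$ consist of the clauses

$$
\begin{aligned}
p_{i,c}&\to R_i(x)\\
B_{i,0}(x)\wedge B_{i,1}(x)&\to W\\
R(x)\wedge\textstyle\bigwedge_{j<i}B_{j,1}(x)\wedge B_{i,c}(x)&\to B_{i,1-c}(f(x))\\
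R(x)\wedge B_{j,0}(x)\wedge B_{i,c}(x)&\to B_{i,c}(f(x))\qquad(j<i).
\end{aligned}
$$

The last two lines say that where $R$ holds, $f$ adds one to the key modulo $2^N$. Let $U_\sigma$ be $U_0$ together with

$$R(x)\wedge\textstyle\bigwedge_iB_{i,\sigma_i}(x)\to W.$$

Call a definite clause *common* if all $U_\sigma$ imply it. Call it *full* if, for each $i$, its antecedent contains $p_{i,0}$ or $p_{i,1}$.

**Lemma 5.2** *Suppose $U_0\not\models C$. If $C$ is full, then it is either common or implied by no $U_\sigma$. If $C$ is not full, then at most $|\mathrm{terms}(C)|$ of the $U_\sigma$ imply it.*

**Proof:** Let $C=(A\to\beta)$. Treat its variables as constants, and let $M$ be the least Herbrand model of $U_0\cup A$. Suppose $U_\sigma\models C$. Since $W$ occurs in no antecedent of $U_\sigma$, we have $\beta=W\notin M$, and some term satisfies $R$ and has key $\sigma$ in $M$. As $W\notin M$, no term has two keys.

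If $C$ is full, then $R$ holds everywhere in $M$. The successors of that term run through all keys, so $C$ is common.

Otherwise some $R_i$ holds only where $A$ asserts it. Then $\sigma$ is the key of a term of $A$, which gives the bound. ■

**Lemma 5.3** *Any learner from entailment for the family $\{U_\sigma\}$ that uses Horn hypotheses can be forced to query cost at least $2^N$. Until then, each counterexample has size $O(N)$ or is a clause of the learner's own hypothesis.*

**Proof:** While the cost, including the current query, is below $2^N$, the adversary acts as follows. It answers a membership query $C$ by yes exactly when $C$ is common. If a hypothesis contains a clause $C$ that is not common, it returns $C$ as a negative counterexample. By Lemma 5.2, each such answer is wrong for at most $|C|$ strings $\sigma$.

Suppose all clauses of the hypothesis $H$ are common. Each has size below $2^N$, so by Lemma 5.2 it is implied by $U_0$ or is full. For $u\in\{0,1\}^N$ let

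$$A_u=\{p_{i,u_i},\,B_{i,0}(x):1\le i\le N\}.$$

The clause $A_u\to W$ is common. The least Herbrand model $M_u$ of $U_0\cup A_u$ omits $W$, and its only true nullary atoms are the $p_{i,u_i}$.

The antecedent of a full clause can thus be satisfied in $M_u$ for at most one $u$. Since $H$ has fewer than $2^N$ clauses, some $M_u$ is a model of $H$. The adversary returns $A_u\to W$, which is a positive counterexample for every $\sigma$.

Fewer than $2^N$ strings are excluded in total. So all the answers are correct for some $U_\sigma$, and no hypothesis has been accepted. ■

**Theorem 5.4** *Learning from interpretations and learning from entailment are incomparable. With Horn hypotheses of boundedly many variables per clause, each model admits a polynomial time learner for a class that requires superpolynomial query cost in the other.*

**Proof:** For closed expressions with four terms per clause and arity at most two over a branching $F$, use Lemma 5.1 and Theorem 4.6. For $\mathcal H_{1,1}(\{f\})$, which contains all $U_\sigma$, use Theorem 3.3 and Lemma 5.3. ■

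The second separation does not rely on large counterexamples buying the learner many queries. Any interpretation that is a counterexample to $U_0$ has $W$ false, and one of its objects has the hidden key. A candidate key $\sigma'$ can be tested on two objects $o,o'$ with $f(o)=f(o')=o'$. Give $o$ the predicates $R_i$ and the key $\sigma'$, give $o'$ the key $\sigma'+1$, and make everything else false. This interpretation falsifies $U_\sigma$ exactly when $\sigma'=\sigma$. Binary search with disjoint unions of these tests finds $\sigma$ in at most $N$ membership queries.

## 6 Decidability

In [Kha98], range restriction is motivated by the decidability of implication. Our results show that this property is independent of learnability from interpretations.

**Theorem 6.1** *(1) Implication is undecidable for $\mathcal H_{2,2}(\{0,f\})$, where $0$ is a constant and $f$ is unary, although this class is learnable by Theorem 3.3. (2) For the expressions $T$ of Theorem 4.6 and definite clauses $C$, the relation $T\models C$ is decidable in polynomial time.*

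**Proof:** (1) We use the standard encoding of two-counter machines, whose halting problem is undecidable [Min67]. Take a binary predicate for each state. An increment of the first counter becomes $q(x,y)\to q'(f(x),y)$. A test and decrement becomes the two clauses $q(f(x),y)\to q'(x,y)$ and $q(0,y)\to q''(0,y)$. The second counter is treated likewise. The machine halts exactly when these clauses imply $q_{\rm start}(0,0)\to q_{\rm halt}(0,0)$, provided it clears its counters before halting.

(2) Since $T$ is closed, it suffices to run forward chaining within $\mathrm{At}(\mathrm{terms}(C))$. Each clause of $T$ has at most $|C|^3$ instances there. ■

## 7 Discussion

The two sides of Corollary 4.7 have a common explanation. Over a single algebra, a Horn expression is propositional and the procedure of [AFP92] applies. The difficulty is to carry information from one algebra to another. The extra object of [Kha98] does this by letting the learner cut a small piece out of any algebra. Over thin signatures no cutting is needed, because there are only polynomially many algebras of a given size with few generators. Over branching signatures the algebra can itself encode a truth assignment, and clauses (1)–(4) rule out an object of which nothing is true.

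Thinness was used in Section 3 only to count algebras and terms. The algorithm therefore also applies to other signatures, provided the number of terms per clause is bounded and the generated subalgebras of the examples can be efficiently renamed into a set of polynomial size. The rings $\mathbb Z_q$ with $0,1,+,\times$ are one example.

Some questions remain. The number of equivalence queries in Theorem 3.3 depends on the size of the counterexamples, and the degree of the polynomial depends on the number of constants. We do not know whether either dependence can be removed. Also, when $F$ lacks two unary symbols, the unconditional bound of Theorem 4.6 requires a limit on the number of variables in hypothesis clauses. Without that limit we have only the reduction from CNF formulas.
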